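\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\So}{S_{\rm out}}
\newcommand{\Si}{S_{\rm in}}

\title{A parallel approximation scheme for the quadratic transportation problem
on full multi-index tables and on matrix patterns of small triangular rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconciling a table of forecasts with prescribed totals leads to a quadratic
transportation problem: find the nearest nonnegative table, in the Euclidean
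norm, that has these totals. We give a deterministic parallel method that solves
it within a factor $1+\eps$. For tables with $N$ cells, a fixed number of
indices, one-index totals and no forbidden cells, the method meets all
constraints exactly. It uses $N\,\mathrm{polylog}(N)/\eps$ arithmetic operations
and depth $\mathrm{polylog}(N)/\eps$, whatever the magnitudes of the data. For
consistent matrix problems with forbidden cells, the bounds gain a factor $L^5$,
where $L$ is the triangular rank of the pattern. With high probability $L$ is
logarithmic for random patterns of any fixed density. In this case the
constraints are met to a tolerance, or exactly if the totals are integers. The
extra cost is logarithmic in the inverse tolerance or in the initial imbalance,
respectively.
\end{abstract}

\section{Introduction}

An optimization problem whose exact solution appears inherently sequential may
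become easy for a parallel computer once a small relative error is allowed.
Rotin, Gusakov and Gusakov \cite{RGG} looked for such a simplification in a
problem from forecasting. A company predicts its sales for every pair of a client
and a product. It also has more reliable predictions of the totals for each
client and each product. The detailed forecast must be corrected so that it has
these totals, remains nonnegative, and vanishes where a product is not offered.
The totals must hold exactly, but the correction need only be nearly minimal.

The method of \cite{RGG} is alternate scaling of rows and columns, also known as
RAS or Sinkhorn scaling. Its authors prove local geometric convergence to the
admissible set and suggest an extension to more than two indices. However,
iterating longer does not make the correction nearly minimal. For an $n\times n$
matrix the result can be worse than the optimum by a factor of order $\sqrt n$,
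even under the hypotheses of their convergence theorem (Example~\ref{ex:ras}).
Here we construct a different method, which reaches any prescribed relative
accuracy and also handles multi-index tables.

Fix $d\ge2$. Let
$E\subseteq\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_d\}$ be the set of allowed
cells, and let $N=|E|\ge2$. A \emph{table} is a vector $X=(x_e)_{e\in E}$, and
$X(Q)$ denotes the sum of its entries over $Q\subseteq E$. A \emph{slice} of
direction $c$ is the set of cells with a given $c$-th index. We assume that every
slice contains an allowed cell, so there are at most $dN$ slices. Given a table
$A\ge0$ and a total $b_v\ge0$ for each slice $v$, the problem is
\begin{equation}\label{problem}
J(X)=\|X-A\|\to\min_{X\in\cT},\qquad
\cT=\{X\ge0:\ X(v)=b_v\text{ for all }v\},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Throughout, the admissible set $\cT$ is
assumed to be nonempty. Let $J^*$ be the optimal value and $s$ the common sum of
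the totals of one direction. Put
\[
\rho(X)=\operatorname{dist}(X,\cT),\qquad V(X)=\sum_v|X(v)-b_v| .
\]
For $d=2$ we write $p_i,q_j$ for the row and column totals. The problem of
\cite{RGG} is the case in which $d=2$ and $E$ is the support of $A$.

We call $E$ \emph{full} if no cell is forbidden. For $d=2$, the
\emph{triangular rank} $L$ of $E$ is the greatest length of a sequence of cells
\begin{equation}\label{tri}
(i_1,j_1),\dots,(i_L,j_L)\in E\quad\text{with}\quad (i_a,j_b)\notin E
\ \text{ whenever }a<b .
\end{equation}
A full pattern has $L=1$. Example~\ref{ex:patterns} gives other patterns with
small $L$, including random ones.

The data are rational. We count exact arithmetic operations, comparisons and
integer parts at unit cost, and compare lengths through their squares. A
\emph{pass} is a computation with $O(N\log N)$ operations and parallel depth
$O(\log N)$. Entrywise operations, slice sums, prefix sums and sorting each take
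one pass. Implied constants depend only on $d$.

We prove that $\mathrm{polylog}(N)/\eps$ passes give an exactly admissible
$(1+\eps)$-approximation when $E$ is full (Theorem~\ref{th:full}). This includes
Euclidean projection onto the doubly stochastic matrices. For arbitrary matrix
patterns we obtain bounds polynomial in $L$, with exact admissibility for integer
totals (Theorem~\ref{th:zeros}). To our knowledge, no earlier method attains
relative error $\eps$ with nearly linear work and polylogarithmic depth, even for
doubly stochastic matrices. The difficulty is that $J^*$ can be arbitrarily small
compared with the entries of $A$, so additive error bounds do not suffice.
Earlier work is discussed in Section~\ref{sec:concl}.

\section{The iterative method and its convergence analysis}

A \emph{separator of quality} $\kappa\ge1$ is a procedure that, given $X\ge0$
outside $\cT$, returns a half-space which contains $\cT$ and lies at distance at
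least $\rho(X)/\kappa$ from $X$. Sections~\ref{sec:mat} and~\ref{sec:ten}
construct separators; they are the main new part of the paper.

For an arbitrary table $X\notin\cT$, write $X=X^+-X^-$ with positive and negative
parts. Consider the half-space returned for $X^+$ (if $X^+\notin\cT$) and the
half-space $\{Z:\ip{X^-}{Z}\ge0\}$ (if $X^-\ne0$). Both contain $\cT$. Let $H(X)$
be the one farther from $X$, and let $\delta(X)$ be its distance from $X$. Then
\begin{equation}\label{mu}
\rho(X)/\mu\le\delta(X)\le\rho(X),\qquad \mu=4\kappa .
\end{equation}
Indeed, the second half-space is at distance $\|X^-\|$. If this is less than
$\rho(X)/\mu$, then the first is at distance at least
$(\rho(X)-\|X^-\|)/\kappa-\|X^-\|\ge\rho(X)/(2\kappa)$.

The method has parameters $\eps,\eta\in(0,1)$ and two stages. The first is
Haugazeau's iteration \cite{Hau}, and the second is the relaxation method
\cite{Agm}. A stage ends early, with its current iterate, if that iterate is
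admissible.

\medskip\noindent\emph{Stage 1.} Put $X^{(0)}=A$ and $T=\lceil16\mu^2/\eps\rceil$.
Let $X^{(t+1)}$ be the point nearest to $A$ in
\begin{equation}\label{haug}
H(X^{(t)})\cap\{Z:\ip{Z-X^{(t)}}{X^{(t)}-A}\ge0\}.
\end{equation}
Let $Y$ be an iterate with the least $\delta(X^{(t)})$ among $T\le t<2T$. Put
$\underline J=J(Y)$.

\medskip\noindent\emph{Stage 2.} Starting from $Y$, replace the current table $X$
by its projection onto $H(X)$, and do so $\lceil2\mu^2\ln(1/\eta)\rceil$ times.
Let $W$ be the positive part of the result.

\medskip
Apart from the separator, each iteration takes $O(1)$ passes. When exact
admissibility is required, we finish with a rounding step from the Appendix.

\begin{theorem}\label{th:full}
Let $d\ge2$ be fixed and let $E$ be full. For every $\eps\in(0,1)$ one can find
$X\in\cT$ and a number $\underline J$ with
\begin{equation}\label{cert}
\underline J\le J^*\le J(X)\le(1+\eps)\underline J
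\end{equation}
in $O(\eps^{-1}\log^{c_d}N)$ passes, where $c_d$ depends only on $d$. For $d=2$,
it suffices to use $O((\eps^{-1}+\log N)\log^5N)$ passes.
\end{theorem}

\begin{theorem}\label{th:zeros}
Let $d=2$, let $E$ have triangular rank $L$, and let $\cT\ne\emptyset$ and
$\eps,\eta\in(0,1)$.
\begin{itemize}
\item[a)] In $O\bigl((\eps^{-1}+\log\eta^{-1})L^5\log^9N\bigr)$ passes one can
find a table $W\ge0$ on $E$ with $J(W)\le(1+\eps)J^*$ and $\rho(W)\le\eta J^*$.
\item[b)] If the totals are integers, then in
$O\bigl((\eps^{-1}+\log(N+V(A)))L^5\log^9N\bigr)$ passes one can find $X\in\cT$
and $\underline J$ satisfying \eqref{cert}.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th:full} and \ref{th:zeros}]
We may assume $A\notin\cT$. The two stages call the separator
$O(\kappa^2(\eps^{-1}+\log\eta^{-1}))$ times. We use the separator of
Theorem~\ref{th:mat} for $d=2$ and that of Theorem~\ref{th:ten} for $d\ge3$.
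Lemma~\ref{lem:outer} below then gives Theorem~\ref{th:zeros}a). It also shows
that any $X\in\cT$ with $\|X-W\|\le\eps J^*/2$ satisfies \eqref{cert}, because
\[
J(X)\le\underline J+\tfrac34\eps J^*\le(1+\eps)\underline J .
\]
It remains to find such an $X$. We use the facts (A1)--(A4) of the Appendix.

If $E$ is full, take $\eta=\eps/(4dN)$. By (A1) and (A2), rounding moves $W$ into
$\cT$ by at most $2V(W)\le2d\sqrt N\eta J^*\le\eps J^*/2$.

In the integer case, take $\gamma=1/\lceil8N/(\eps V(A))\rceil$ and
$\eta=\gamma/(4NV(A))$. By (A1) and (A3),
\[
V(A)/(2\sqrt N)\le J^*\le\sqrt N\,V(A)/2 .
\]
Hence $V(W)\le2\sqrt N\eta J^*\le\gamma/4$. Now (A4) moves $W$ into $\cT$ by at
most $2\gamma\sqrt N\le\eps J^*/2$. Finally,
$1/\eta\le4NV(A)+32N^2/\eps$, which gives the stated number of passes.
\end{proof}

\begin{lemma}\label{lem:outer}
The output of the two stages satisfies
\[
\tfrac78J^*\le\underline J\le J^*,\qquad
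J(W)\le\underline J+\eps J^*/4,\qquad \rho(W)\le\eta J^* .
\]
\end{lemma}

\begin{proof}
By induction, the set \eqref{haug} contains $\cT$. Indeed, $X^{(t)}$ is the
projection of $A$ onto a convex set containing $\cT$, so all $Z\in\cT$ satisfy
the inequality in \eqref{haug}. Thus $J_t=J(X^{(t)})\le J^*$.

Put $g_t=(J^*)^2-J_t^2$ and $\delta_t=\delta(X^{(t)})$. Since $X^{(t+1)}$ lies in
\eqref{haug}, we have $J_{t+1}^2\ge J_t^2+\delta_t^2$. Also
\[
g_t\le2J^*(J^*-J_t)\le2J^*\rho(X^{(t)})\le2\mu J^*\delta_t .
\]
So the numbers $z_t=g_t/(2\mu J^*)^2$ satisfy $0\le z_{t+1}\le z_t-z_t^2$, and
therefore $z_t\le1/t$. It follows that
$\sum_{T\le t<2T}\delta_t^2\le g_T\le(2\mu J^*)^2/T$. Hence
\[
\rho(Y)\le\mu\cdot2\mu J^*/T\le\eps J^*/8 .
\]
This also holds if the stage ends early. It gives
$\underline J\ge J^*-\rho(Y)\ge\frac78J^*$.

A step of Stage 2 from a table $X$ lowers the squared distance to each point of
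$\cT$ by at least $\delta(X)^2$. By \eqref{mu} it multiplies $\rho^2$ by at most
$1-\mu^{-2}$. Taking the positive part does not increase the distance to any
point of $\cT$. So $\rho(W)\le\eta\rho(Y)$. Comparing with the point of $\cT$
nearest to $Y$ gives $\|W-Y\|\le2\rho(Y)\le\eps J^*/4$.
\end{proof}

\begin{remark}
If $X^*$ is the exact solution, then $\ip{X^*-A}{X-X^*}\ge0$ for all $X\in\cT$.
So \eqref{cert} implies $\|X-X^*\|\le\sqrt{3\eps}\,J^*$. The assumption $A\ge0$
was used only for Theorem~\ref{th:zeros}b).
\end{remark}

\section{Estimation of the distance to the admissible set for matrices}
\label{sec:mat}

Let $d=2$, and regard the rows and columns as nodes. The residuals of a table $W$
at the nodes are
\[
r_W(i)=p_i-\sum_jw_{ij},\qquad r_W(j)=\sum_iw_{ij}-q_j .
\]
They sum to zero, so the positive ones sum to $U(W)=V(W)/2$. For a set $S$ of
nodes, let $\So$ be the set of allowed cells with row in $S$ and column outside
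$S$. Let $\Si$ be the set of those with column in $S$ and row outside $S$.
Summing over $S$ gives
\begin{equation}\label{res}
r_W(S)=p(S)-q(S)-W(\So)+W(\Si).
\end{equation}
Fix $X\ge0$ outside $\cT$. For $\Delta>0$ define, entrywise,
$F_\Delta=(X-\Delta)^+$, and put
\[
G(S,\Delta)=r_{F_\Delta}(S)-2\Delta|\So| .
\]
We shall show that a single pair $(S,\Delta)$ determines $\rho(X)$ up to a factor
$O(L\log^2N)$. Put
\[
K=\lfloor\log_2N\rfloor+1,\qquad k=2LK+8,\qquad h=2k+1 .
\]

\begin{theorem}\label{th:mat}
For $d=2$ there is a separator of quality $O(L\log^2N)$ that takes
$O(L^3\log^5N)$ passes. If $E$ is full, there is one of quality $O(\log^2N)$ that
takes $O(\log N)$ passes.
\end{theorem}

\begin{proof}
Let $U_0=U(X)$ and $\Delta_0=U_0/(6N)$. Let $S_0$ be the set of nodes with
$r_X>0$. By \eqref{res}, $G(S_0,\Delta_0)\ge U_0-3N\Delta_0=U_0/2$. Record the
pair $(S_0,\Delta_0)$, and set $W=X$ and $\Delta=2\Delta_0$.

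While $U(W)>U_0/(2N)$, apply Lemma~\ref{lem:flow} below. If it returns a table
$W'$, replace $W$ by $W'$; we call this an augmentation. If it returns a set $S$,
record $(S,\Delta)$ and double $\Delta$. The condition $W\ge F_\Delta$ persists,
since $F_\Delta$ decreases as $\Delta$ grows.

By Lemma~\ref{lem:cut} and (A3), every recorded pair satisfies
$2\sqrt{\Delta G}\le\rho(X)\le\sqrt NU_0$. It also has $G\ge U_0/(4N)$, so
$\Delta\le N^2U_0$. Hence there are $O(\log N)$ doublings. Each augmentation
multiplies $U$ by at most $1-1/(16h)$, so there are at most $\nu=O(h\log N)$
augmentations. The total cost is $O(h^3\log^2N)$ passes.

Let $\beta^2$ be the largest recorded value of $\Delta G(S,\Delta)$. Consider the
phase during which a given $\Delta$ is used, and let $U_1$ be the value of $U$ at
its start. The pair recorded just before the phase shows that
$(\Delta/2)(U_1/2)\le\beta^2$. Throughout the phase,
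\[
X-\Delta\le W\le X+2\nu\Delta .
\]
An augmentation therefore increases $\|W-X\|^2$ by at most
\[
4\nu\Delta\|W'-W\|_1\le4\nu\Delta h\,(U(W)-U(W')).
\]
The whole phase increases it by at most $4\nu h\Delta U_1\le16\nu h\beta^2$.
Summing over the phases gives $\|W-X\|=O(h\log N)\beta$ at termination.

At termination, (A3) and (A1) also give
\[
\rho(W)\le\sqrt N\,U(W)\le U_0/(2\sqrt N)\le\rho(X)/2 .
\]
Thus
\begin{equation}\label{errorbound}
2\beta\le\rho(X)\le2\|W-X\|=O(L\log^2N)\,\beta .
\end{equation}
We return the half-space that Lemma~\ref{lem:cut} assigns to the best recorded
pair.

If $E$ is full, then $L=1$ and the procedure above need not be run. By
\eqref{errorbound}, it suffices to maximize $G(S,\Delta)$ over $S$ for each of
the $O(\log N)$ values $\Delta=2^t\Delta_0\le N^2U_0$, $t\ge0$. If $S$ has $a$
rows and $a'$ columns, then $|\So|=a(n_2-a')$. The best such $S$ consists of the
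$a$ rows and the $a'$ columns with the largest residuals $r_{F_\Delta}$. After
sorting and taking prefix sums, all $O(N)$ pairs $(a,a')$ are examined in one
pass.
\end{proof}

\begin{lemma}\label{lem:cut}
Suppose $G(S,\Delta)>0$. Let $g_e=1$ on $\So$, let $g_e=-1$ on those cells of
$\Si$ where $x_e>\Delta$, and let $g_e=0$ elsewhere. Then the half-space
$\{Z:\ip gZ\ge p(S)-q(S)\}$ contains $\cT$, and its distance from $X$ is at least
$2\sqrt{\Delta G(S,\Delta)}$.
\end{lemma}

\begin{proof}
For $Z\in\cT$, \eqref{res} gives $\ip gZ\ge Z(\So)-Z(\Si)=p(S)-q(S)$. Let $l$ be
the number of cells with $g_e=-1$. The entries of $X$ on these cells sum to
$F_\Delta(\Si)+l\Delta$, while $X(\So)\le F_\Delta(\So)+\Delta|\So|$. So
\[
p(S)-q(S)-\ip gX\ \ge\ r_{F_\Delta}(S)-\Delta|\So|+l\Delta
\ =\ G(S,\Delta)+\Delta\|g\|^2 .
\]
The inequality thus fails at $X$ and holds on $\cT\ne\emptyset$, so $g\ne0$.
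Divide by $\|g\|$ and apply the inequality of arithmetic and geometric means.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $W\ge F_\Delta$ and $U=U(W)>0$. In $O(h^2\log N)$ passes one can find either
a set $S$ with $G(S,\Delta)\ge U/2$, or a table $W'$ with
\[
F_\Delta\le W'\le W+2\Delta,\qquad U(W')\le\Bigl(1-\frac1{16h}\Bigr)U,\qquad
\|W'-W\|_1\le h\,(U-U(W')).
\]
\end{lemma}

\begin{proof}
Form a network with a source $\sigma$ and a sink $\tau$. A node $v$ with
$r_W(v)>0$ gets an arc from $\sigma$, and a node with $r_W(v)<0$ gets an arc to
$\tau$, in both cases of capacity $|r_W(v)|$. Each allowed cell $(i,j)$ gives a
forward arc $i\to j$ of capacity $2\Delta$ and a backward arc $j\to i$ of
capacity $(W-F_\Delta)_{ij}$. There are at most $4N$ arcs. By \eqref{res}, the
cut $\{\sigma\}\cup S$ has capacity
\begin{equation}\label{cap}
U-r_W(S)+2\Delta|\So|+(W-F_\Delta)(\Si)
=U-G(S,\Delta)+(W-F_\Delta)(\So)\ge U-G(S,\Delta).
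\end{equation}

\emph{Routing.} A \emph{route} is a walk from $\sigma$ to $\tau$ with at most $h$
arcs. There are at most $(8N)^h$ routes. Block all arcs of capacity at most
$c_0=U/(32N)$; their total capacity is at most $U/8$. A route is \emph{free} if
it has no blocked arc. Give each free route the weight $c_0/(h(8N)^h)$. The load
of an arc is the total weight of the routes through it, counted with
multiplicity, and it is initially at most $c_0$.

Repeat the following round until no free route remains. Block every arc whose
load is at least half its capacity, and then double the weights of the free
routes. Loads never exceed capacities. In particular no weight exceeds $U$, so
there are $O(h\log N)$ rounds.

All free routes have the same weight, so a round only needs the number of times
that they traverse each unblocked arc $(u,v)$. This number is
$\sum_{a+a'<h}P_a(u)P'_{a'}(v)$. Here $P_a(u)$ counts the unblocked walks with
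$a$ arcs from $\sigma$ to $u$, and $P'_{a'}(v)$ counts those with $a'$ arcs from
$v$ to $\tau$. Dynamic programming and prefix sums give all these numbers in
$O(h)$ passes.

Let $f$ be the final total weight of the routes. The sum of all loads is at most
$hf$. If $f\ge U/(16h)$, obtain $W'$ from $W$ by adding the forward loads and
subtracting the backward loads. Then $U(W')=U-f$, and the required properties
hold. Otherwise the blocked arcs have total capacity at most $U/8+2hf\le U/4$.

\emph{Cutting.} In the latter case, label each node with the least number of
forward arcs on an unblocked walk from $\sigma$ to it. The labels up to $k$ are
found in $O(k)$ passes. For $1\le a\le k$, let $S_a$ be the set of nodes with
label less than $a$. Let $\cI_a$ be the set of rows with label $a-1$, and
$\cJ_a$ the set of columns with label $a$.

Forward and backward arcs alternate along a walk. So an unblocked arc from $S_a$
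to $\tau$ would complete a free route with at most $2k+1=h$ arcs, and there is no
such route. Unblocked source arcs end at label $0$, and unblocked backward arcs
do not increase the label. Hence the only unblocked arcs leaving
$\{\sigma\}\cup S_a$ are forward arcs from $\cI_a$ to $\cJ_a$.

For $a<b$, every forward arc from $\cI_a$ to $\cJ_b$ is blocked. By
Lemma~\ref{lem:short}, there is an $a$ for which the number of allowed cells in
$\cI_a\times\cJ_a$ is at most the number of blocked forward arcs. All forward
arcs have the same capacity. So this cut has capacity at most $U/4+U/4$, and
\eqref{cap} gives $G(S_a,\Delta)\ge U/2$. We find $a$ by trying all $k$ values.
\end{proof}

The next lemma is the only place where the triangular rank is used.

\begin{lemma}\label{lem:short}
Let $\cI_1,\dots,\cI_k$ be disjoint sets of rows and $\cJ_1,\dots,\cJ_k$ disjoint
sets of columns. Let $D$ be the set of allowed cells in
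$\bigcup_{a<b}\cI_a\times\cJ_b$. Then some $\cI_a\times\cJ_a$ contains at most
$|D|$ allowed cells.
\end{lemma}

\begin{proof}
Let $z$ be the least number of allowed cells in a set $\cI_a\times\cJ_a$. We may
assume $z\ge1$. In each of these sets choose a set $H_a$ of exactly $z$ allowed
cells. For $i\in\cI_a$ and $j\in\cJ_a$, let $\deg i$ and $\deg j$ count the cells
of $H_a$ in row $i$ and column $j$. Then
\[
\sum_{(i,j)\in H_a}\deg i\,\deg j\le
\Bigl(\sum_{i\in\cI_a}\deg i\Bigr)\Bigl(\sum_{j\in\cJ_a}\deg j\Bigr)=z^2 .
\]
Choose cells $(i_a,j_a)\in H_a$ uniformly and independently. Call the index $a$
\emph{good} if $\deg i_a\deg j_a\le2z$. By Markov's inequality, the expected
number of good indices is at least $k/2=LK+4$.

Give a good index $a$ the colour $\lfloor\log_2\deg i_a\rfloor$. There are at
most $K$ colours. Call $a<b$ \emph{linked} if both are good, they have the same
colour, and $(i_a,j_b)\in E$. Delete one index from each linked pair. The
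remaining good indices of any one colour form a sequence as in \eqref{tri}, so at
most $LK$ good indices remain. The expected number of linked pairs is therefore
at least $4$.

For a linked pair, $\deg i_a\deg j_b\le2\deg i_b\deg j_b\le4z$. A cell
$(i,j)\in D$ lies in just one set $\cI_a\times\cJ_b$, and it equals $(i_a,j_b)$
with probability $\deg i\,\deg j/z^2$. So it accounts for a linked pair with
probability at most $4/z$. Hence $4\le4|D|/z$.
\end{proof}

\begin{remark}
The value of $L$ need not be known. Run the method with a guess, starting from
$1$. If none of the $k$ cuts in Lemma~\ref{lem:flow} has capacity at most $U/2$,
the guess is too small; double it and restart. If this never happens, the
analysis applies with the guess in place of $L$. Restarts change the cost by a
constant factor.
\end{remark}

\section{Estimation of the distance to the admissible set for multi-index tables}
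\label{sec:ten}

For $d\ge3$ the constraints no longer describe a network flow. Instead we remove
a part of the table that has small norm, and group the slices by their resulting
deficits. The removal is repeated until it is consistent with the grouping. A
linear program of polylogarithmic size then supplies the half-space.

\begin{theorem}\label{th:ten}
Let $d\ge2$ be fixed and let $E$ be full. There is a separator of quality
$O(\log^{d+1/2}N)$ that takes $\mathrm{polylog}(N)$ passes.
\end{theorem}

\begin{proof}
Let $X\ge0$ lie outside $\cT$. In this section $K$ is the least integer with
$2^{K-1}\ge3N^2$, and
\[
\omega=(d+4K^{d+1})^{1/2},\qquad
\kappa_0=\omega+2d+2^{d+1}K^{d/2}(\omega+1).
\]
We describe a test with a parameter $R>0$. Every half-space that it returns
contains $\cT$. If $\rho(X)>\kappa_0R$, it returns one at distance more than $R$
from $X$.

This suffices. By (A1) and (A2), $V(X)/(d\sqrt N)\le\rho(X)\le2V(X)$. So among
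the first $O(\log N)$ numbers $R=2^{1-t}V(X)$, $t\ge0$, one satisfies
$\rho(X)/(2\kappa_0)\le R<\rho(X)/\kappa_0$. Trying them all and keeping the
farthest half-space gives quality $2\kappa_0$.

We shall use the following standard fact. If $Z\ne X$ is the projection of $X$
onto a closed convex set containing $\cT$, then
\begin{equation}\label{support}
\{Z':\ip{Z'-Z}{Z-X}\ge0\}
\end{equation}
contains $\cT$ and lies at distance $\|Z-X\|$ from $X$.

\emph{Step 1: removing the excess.} For each direction $c$, project $X$ onto the
set of nonnegative tables that have the correct totals in direction $c$. This is
a separate simplex projection in each slice, and is done by sorting. Call the
result $Z_c$. If some $\|Z_c-X\|>R$, return \eqref{support}. Otherwise put
$D=\max_c(X-Z_c)^+$, entrywise. Then $0\le D\le X$ and $\|D\|^2\le dR^2$, and the
entries of $D$ are at most $R$.

In Step 2 the table $D$ will only increase, and it will satisfy
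$D\le\min(X,2R)$. Since $X-D\le Z_c$ and $b_v-X(v)\le NR$, the \emph{deficits}
\[
r_v=b_v-(X-D)(v)
\]
always lie in $[0,3NR]$.

\emph{Step 2: making the removal consistent with the grouping.} The \emph{class}
of a slice $v$ is the least $a\in\{0,\dots,K-1\}$ with $r_v\le2^aR/N$. For a cell
$e$, let $\alpha(e)$ be the vector of the classes of its $d$ slices. For
$\alpha\in\{0,\dots,K-1\}^d$, define the block and the box
\[
B_\alpha=\{e:\alpha(e)=\alpha\},\qquad
Q_\alpha=\{e:\alpha(e)\le\alpha\text{ coordinatewise}\}.
\]
The \emph{level} $\lambda_\alpha$ is the least $\lambda\in\{2^aR/N:0\le a<K\}$
for which
\[
\sum_{e\in Q_\alpha}\min(x_e,\lambda)^2\ge R^2 .
\]
If there is none, put $\lambda_\alpha=\infty$. In either case
\begin{equation}\label{small}
\sum_{e\in Q_\alpha}\min(x_e,\lambda_\alpha)^2\le4R^2 .
\end{equation}
For a finite level, this holds because the value $R/N$ never qualifies, so
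$\lambda_\alpha/2$ is a candidate that failed. For an infinite level, the largest
candidate exceeds $R$ and fails. Then all entries in $Q_\alpha$ are below $R$,
and the sum is below $R^2$.

Now proceed in rounds. Compute the classes and levels from the current $D$. For
each $\alpha$ whose level has changed since the previous round (for every
$\alpha$ in the first round), replace $D$ by
$\max(D,\min(X,\lambda_\alpha))$ on $Q_\alpha$. Stop when no level has changed.

As $D$ increases, the deficits and classes increase, the boxes shrink, and the
levels increase. Each level takes at most $K$ values, so there are at most
$K^{d+1}$ replacements in all. By \eqref{small}, each adds at most $4R^2$ to
$\|D\|^2$ and keeps the entries of $D$ at most $2R$. The box used in the last
replacement for $\alpha$ contains the final $Q_\alpha$. So at the end
\begin{equation}\label{fixed}
\|D\|\le\omega R,\qquad
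D\ge\min(X,\lambda_\alpha)\ \text{ on }Q_\alpha\text{ for every }\alpha .
\end{equation}
From now on the deficits, classes, boxes and levels are the final ones.

\emph{Step 3: a small linear program.} Consider numbers
$u_c(0)\le\dots\le u_c(K-1)$ for $c=1,\dots,d$. Put $u_v=u_c(a)$ for a slice $v$
of direction $c$ and class $a$. Put $\varphi(\alpha)=\sum_cu_c(\alpha_c)$, and
also write $\varphi$ for the table $\varphi_e=\varphi(\alpha(e))$. Solve
\begin{equation}\label{LP}
\ell(u)=\sum_vr_vu_v\to\max,\qquad
\sum_\alpha\bigl\lceil\sqrt{|B_\alpha|}\,\bigr\rceil\,\varphi(\alpha)^+\le1 .
\end{equation}
The left side of the constraint lies between $\|\varphi^+\|$ and
$2K^{d/2}\|\varphi^+\|$.

The deficits are nonnegative and have the same sum in each direction. So they are
the slice sums of some table $Z\ge0$, and $\ell(u)=\ip Z\varphi\le\|Z\|$. Thus
\eqref{LP} has an optimal solution.

With one extra variable for each positive part, \eqref{LP} is a linear program
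with $O(K^d)$ variables and constraints. Its constraint matrix has integer
entries of $O(\log N)$ bits. By Tardos's theorem \cite{Tar}, a linear program can
be solved with a number of arithmetic operations polynomial in the encoding
length of its constraint matrix, independently of the objective and the
right-hand side. Here that number is $\mathrm{polylog}(N)$.

\emph{Step 4: the half-space.} For the optimal $u$, the convex set
\[
\mathcal C=\Bigl\{Z\ge0:\ip Z\varphi=\sum_vb_vu_v\Bigr\}
\]
contains $\cT$. The projection of $X$ onto $\mathcal C$ has the form
$(X+t\varphi)^+$, and $t$ is found by sorting the breakpoints $-x_e/\varphi_e$.
If the projection differs from $X$, return \eqref{support}.

Each step takes $\mathrm{polylog}(N)$ passes. Suppose $\rho(X)>\kappa_0R$ and the
test did not stop in Step 1. Then Lemma~\ref{lem:large} gives
$\ell(u)>(\omega+1)R$, and Lemma~\ref{lem:far} gives
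$\operatorname{dist}(X,\mathcal C)>R$.
\end{proof}

\begin{lemma}\label{lem:large}
If $\rho(X)>\kappa_0R$, the optimal value of \eqref{LP} exceeds $(\omega+1)R$.
\end{lemma}

\begin{proof}
Let $\bar r_v$ be the mean deficit of the slices with the same direction and
class as $v$. Let $\bar Z$ be the nonnegative table of least norm with slice sums
$\bar r_v$. By the optimality conditions, there are multipliers $\bar u_v$ with
$\bar Z=\bar\varphi^+$, where $\bar\varphi_e=\sum_{v\ni e}\bar u_v$.

Since $E$ is full, $\bar r_v=\psi_c(\bar u_v)$ for all slices of direction $c$,
with a single function $\psi_c$. This function is nondecreasing, and it is
strictly increasing where it is positive. Hence the multipliers are constant on
each class with $\bar r_v>0$. On a class with $\bar r_v=0$ we can lower them all
to their minimum without changing $\bar Z$. The means $\bar r_v$ increase
strictly with the class, so the multipliers do too. Extending them monotonically
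to empty classes, we obtain numbers $\bar u_c(a)$ of the kind allowed in Step 3.
In particular, $\bar Z$ is constant on blocks.

We have $\ell(\bar u)=\ip{\bar Z}{\bar\varphi}=\|\bar Z\|^2$ and
$\|\bar\varphi^+\|=\|\bar Z\|$. After rescaling $\bar u$, this shows that the
value of \eqref{LP} is at least $\|\bar Z\|/(2K^{d/2})$.

To bound $\|\bar Z\|$ from below, put $\theta_v=1$ in class $0$ and
$\theta_v=r_v/\bar r_v\le2$ in the other classes. Let
$Z'_e=\bar Z_e\prod_{v\ni e}\theta_v$. The mean of $\theta$ on each class is $1$
and $\bar Z$ is constant on blocks, so $Z'(v)=\theta_v\bar r_v$. This equals
$r_v$ outside class $0$, and it differs from $r_v$ by at most $R/N$ in class $0$.
Thus the nonnegative table $X-D+Z'$ has $V\le dR$. By (A2) and \eqref{fixed},
\[
\rho(X)\le\omega R+2^d\|\bar Z\|+2dR .
\]
The definition of $\kappa_0$ now gives $\|\bar Z\|>2K^{d/2}(\omega+1)R$.
\end{proof}

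\begin{lemma}\label{lem:far}
If $u$ is feasible in \eqref{LP} and $\ell(u)>(\omega+1)R$, then
$\operatorname{dist}(X,\mathcal C)>R$.
\end{lemma}

\begin{proof}
Suppose that $X+Y\in\mathcal C$ and $\|Y\|\le R$. Then
$\ip{Y+D}{\varphi}=\ell(u)$, whereas $\ip{Y+D}{\varphi^+}\le(\omega+1)R$. To
reach a contradiction it suffices to prove $\ip{Y+D}{\varphi^-}\ge0$. By
integration over $t\ge0$, it is enough to prove $(Y+D)(\Theta)\ge0$ for every
nonempty set $\Theta=\{e:\varphi_e<-t\}$.

Since each $u_c$ is nondecreasing, $\Theta$ is the union of the boxes
$Q_{\alpha(e)}$ with $e\in\Theta$. Let $\lambda$ be the least of their levels,
and put $m_e=\min(x_e,\lambda)$. By \eqref{fixed}, $D_e\ge m_e$ on $\Theta$. If
$\lambda=\infty$, then $Y+D\ge Y+X\ge0$ on $\Theta$, as required.

If $\lambda$ is finite, then $\Theta$ contains a box of level $\lambda$, so
$\sum_\Theta m_e^2\ge R^2$. For each cell we claim that
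\[
2\lambda(m_e+y_e)\ge(m_e-y_e)(m_e+y_e).
\]
If $m_e+y_e\ge0$, this follows from $m_e-y_e\le2m_e\le2\lambda$. If $m_e+y_e<0$,
then $y_e\ge-x_e$ forces $m_e=\lambda$. So $m_e-y_e>2\lambda$, and the claim
follows again. Summing over $\Theta$ gives
\[
2\lambda\,(Y+D)(\Theta)\ge R^2-\|Y\|^2\ge0 .\qedhere
\]
\end{proof}

\section{Examples and limits of the method}

\begin{example}\label{ex:ras}
Let $A=M(I+n^{-1}\mathbf1\mathbf1^{\!\top})$, and let all totals equal $2M+1$.
The optimal correction adds $1/n$ to every entry, so $J^*=1$. Alternate scaling
multiplies $A$ by $1+1/(2M)$ and stops, with $J=\sqrt{n+3}/2$. Here $V(A)=2n$,
and every entry is at least $1/(2n)$ of its column sum. So the hypotheses of
\cite[Theorem~1]{RGG} hold for large $M$.
\end{example}

\begin{example}\label{ex:patterns}
Three bounds on $L$ follow directly from \eqref{tri}.
\begin{itemize}
\item If each row has at most $z$ forbidden cells, then $L\le z+1$.
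\item If the clients fall into $z$ groups, each with its own product range, then
$L\le z$.
\item $L$ is at most the rank of any matrix with support $E$.
\end{itemize}
Now suppose that cells are forbidden independently with probability
$\pi\in(0,1)$. A union bound gives
$\Pr(L\ge l)\le(n_1n_2)^l\pi^{l(l-1)/2}$. Hence, with high probability,
\[
L=O\bigl(1+\log(n_1n_2)/\log(1/\pi)\bigr).
\]
For every fixed $\pi<1$, Theorem~\ref{th:zeros} then gives bounds with only
polylogarithmic dependence on the dimension. They hold simultaneously for all
tables $A$ and all consistent totals.
\end{example}

Some error in the objective has to be tolerated if small depth is wanted. The
following observation is a routine consequence of known hardness results.

\begin{proposition}
Computing $(J^*)^2$ exactly is P-hard for $d=2$, full $E$ and nonnegative integer
data written in binary.
\end{proposition}

\begin{proof}
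Deciding whether a network with binary integer capacities has a flow of value at
least $f$ is P-complete \cite{LW}. We may assume that $f$ does not exceed the
capacity leaving the source. Make one row for each arc, with the capacity of the
arc as its total. Make one column for each node. Its total is the capacity
leaving the node, increased by $f$ at the sink and decreased by $f$ at the
source. Let $E_0$ consist of the cells that pair an arc with one of its ends.
Reading the entry at the head of each arc as its flow, we see that flows of value
$f$ correspond to admissible tables supported on $E_0$.

Allow all cells, and let $A$ equal $s^2$ on $E_0$ and $0$ elsewhere. Then
\[
J(X)^2=s^4|E_0|-2s^2X(E_0)+\|X\|^2 .
\]
If the flow exists, then $(J^*)^2\le s^4|E_0|-2s^3+s^2$. Otherwise
$X(E_0)\le s-1$ on $\cT$, because the vertices of $\cT$ are integral. In that
case $(J^*)^2\ge s^4|E_0|-2s^3+2s^2$.
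\end{proof}

In this proof, relative error $1/(4s^2N)$ already separates the two cases. With
unit totals, the same construction tests any bipartite graph $E_0$ for a perfect
matching. So replacing $1/\eps$ by $\mathrm{polylog}(1/\eps)$ in
Theorem~\ref{th:full} would solve that problem on dense graphs with nearly linear
work and polylogarithmic depth. Removing $L$ from Theorem~\ref{th:zeros}b) would
do so on all bipartite graphs. We know of no such algorithm.

\section{Conclusions}\label{sec:concl}

Exact sequential algorithms for the quadratic transportation problem have a long
history. Cosares and Hochbaum \cite{CH} gave a strongly polynomial algorithm for
a fixed number of sources, and V\'egh \cite{Veg} gave one for separable convex
quadratic flows in general. Chen et al.\ \cite{CKL} solve convex flow problems to
high accuracy in almost linear sequential time. For linear costs on dense graphs,
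van den Brand et al.\ \cite{BGJV} obtain nearly linear work with depth about
$\sqrt n$. These methods are more accurate than ours, but none of them has
polylogarithmic depth.

The methods of small depth that we know control other quantities. Jambulapati,
Sidford and Tian \cite{JST} approximate linear transport costs with an additive
error proportional to the largest cost. The dimension-free bounds for alternate
scaling in \cite{He} do not concern the Euclidean objective. For quadratic
regularization, the iteration bounds of Pasechnyuk et al.\ \cite{PPDG} are for
additive error and grow polynomially with the dimension.

Several of our tools are borrowed. The two stages come from \cite{Hau,Agm}.
Raising a crude certificate to accuracy $1+\eps$ is in the spirit of Sherman's
work on undirected flows \cite{She}. The search over sorted rows and columns goes
back to the Gale--Ryser criterion \cite{Gale}. Parallel flows along short paths,
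and the implicit counting of paths, appear in \cite{Coh,AKR}. What we add is the
estimate \eqref{errorbound}, with Lemma~\ref{lem:short} behind it, and the
monotone removal procedure of Section~\ref{sec:ten}.

The results are complexity bounds in the arithmetic model. We have not analysed
bit lengths, optimized the exponents or run numerical experiments. For full
matrices the method uses only sums, sorting and projections onto one or two
half-spaces, so this is the natural case to test first. Forbidden cells for
$d\ge3$ and totals over several indices at once are not covered.

\section{Appendix}

Here we prove the four elementary facts used above. Let $X\ge0$ and $V=V(X)$. The
rounding in (A2) is that of \cite{AWR}, in its multi-index form (see
\cite{TDGU}). The rounding in (A4) follows \cite{Coh}.

\medskip\noindent\textbf{(A1)} \emph{$V\le d\sqrt N\rho(X)$.}

For $Z\in\cT$ we have $V\le d\|X-Z\|_1\le d\sqrt N\|X-Z\|$.

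\medskip\noindent\textbf{(A2)} \emph{If $E$ is full, then $O(1)$ passes give
$Z\in\cT$ with $\|Z-X\|\le\|Z-X\|_1\le2V$.}

Multiply each entry by the least ratio $b_v/X(v)$ over the overfull slices that
contain it, if there are any. No slice is now overfull, and the mass removed is
at most $\sum_v(X(v)-b_v)^+\le V$. The deficits in each direction have a common
sum
\[
t\le\sum_v(b_v-X(v))^++\sum_v(X(v)-b_v)^+=V .
\]
If $t>0$, add the outer product of the $d$ deficit vectors, divided by $t^{d-1}$.

\medskip\noindent\textbf{(A3)} \emph{If $d=2$, then $\rho(X)\le\sqrt N\,V/2$.}

Take $Z\in\cT$ and view $Z-X$ as a flow between rows and columns. Decompose it
into simple paths and cycles that agree with it in sign on every cell. The paths
have total value $V/2$. Adding only the paths to $X$ gives the correct totals and
leaves each entry between $x_e$ and $z_e$. Each entry changes by at most $V/2$.

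\medskip\noindent\textbf{(A4)} \emph{Let $d=2$, let the totals and $1/\gamma>0$ be
integers, and let $V\le\gamma/4$. Then $O(\log N)$ passes give $Z\in\cT$ with
$\|Z-X\|\le2\gamma\sqrt N$.}

Scale down the entries as in (A2). Then round them down to multiples of
$\gamma'=\gamma/2^{\lceil\log_2(2N)\rceil}$. No row or column is overfull, and
the total mass exceeds $s-\gamma$.

View the table as a circulation. It has arcs from a source to the rows, from rows
to columns, and from the columns to a sink, and a return arc that carries the
total mass. The arcs whose values are odd multiples of $\gamma'$ form a graph
with even degrees. Split it into closed trails, by pairing the arcs at each node
and using pointer jumping. Push $\gamma'$ around each trail, in a direction that
does not decrease the return arc. All values are now multiples of $2\gamma'$.
Nonnegativity and the upper bounds $b_v$ are preserved, because $0$ and $b_v$ are
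multiples of $2\gamma'$.

Double $\gamma'$ and repeat until $\gamma'=\gamma$. The total mass is then a
multiple of $\gamma$ in $(s-\gamma,s]$, so it equals $s$ and the table is
admissible. The scaling moved the table by at most $V$, and the roundings changed
each entry by at most $\gamma$ in all.

\end{document}
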